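# Estimating Measured Relative Entropies of Permutation-Invariant States without Entangling Gates

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantum neural estimators of measured relative entropies become more economical on permutation-invariant states when each copy is first passed through the Schur transform. We ask how many copies this entangling step saves, and determine the exponent of the saving. Consider permutation-invariant pairs of states on $N$ qudits of fixed dimension $m$, with bounded Thompson metric. Measuring all qudits in one random basis estimates every measured (Rényi) relative entropy to accuracy $\epsilon$ from $O(N^{2m^2-m-1}/\epsilon^2)$ copies. The exponent is optimal among all adaptive protocols that apply a fully separable measurement to each copy. With unrestricted measurements on each copy, the optimal exponent is smaller by exactly $m(m-1)/2$. For qubits, the two exponents are $5$ and $4$. We also determine the copy complexity of permutation-invariant tomography up to constant factors; for qubits and separable measurements it is $\Theta(N^5/\epsilon^2)$. The main tool is a localization estimate for the Fourier transform of a product vector over the unitary group.

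## 1 Introduction

The measured relative entropy of two quantum states is the largest classical relative entropy that a measurement can extract from them. Its variational form [3] underlies the quantum neural estimator (QNE) of [2], in which a circuit selects a measurement and a neural network scores the outcomes.

Sreekumar, Goldfeld and Wilde [1] studied the number of copies this estimator consumes. For permutation-invariant states of $N$ qudits, they first apply the Schur transform, which compresses each copy to dimension polynomial in $N$. Their bound [1, Proposition 9] is this dimension times the number of circuit settings, divided by $\epsilon^2$. It covers the pairs whose optimal measurement is close to one of those settings.

The Schur transform entangles all $N$ qudits. What is lost if it is omitted, together with every other entangling gate? For general multipartite states, restricting to local measurements can cost a factor exponential in $N$ [8]. We show that under permutation invariance the cost is polynomial, and we identify its degree.

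### 1.1 Summary of Contributions

Let $\mathsf{SEP}$ denote adaptive protocols that apply a fully separable measurement to each copy. Let $\mathsf{ALL}$ denote adaptive protocols that apply an arbitrary measurement to each copy. Set

$$
r=\frac{m(m-1)}2,\qquad \zeta_{\mathsf{SEP}}=m^2-1+2r,\qquad \zeta_{\mathsf{ALL}}=m^2-1+r .
$$

| Protocols | Optimal exponent of $N$ | Qubits | Qutrits | Attained by |
|---|---|---|---|---|
| $\mathsf{SEP}$ | $\zeta_{\mathsf{SEP}}=2m^2-m-1$ | 5 | 14 | one random basis, used on every qudit |
| $\mathsf{ALL}$ | $\zeta_{\mathsf{ALL}}=(3m^2-m-2)/2$ | 4 | 11 | Schur transform, then a random basis |

*Table 1: Copy complexity exponents for permutation-invariant states. They apply both to estimating measured relative entropies and to tomography.*

(i) We show that these are the optimal exponents for estimating measured relative entropies of every order $\alpha>0$ (Theorem 1). The upper bounds cover all permutation-invariant pairs with bounded Thompson metric, with no promise on the optimal measurement and no factor counting circuit settings. The lower bounds match up to a factor $N^\gamma$, for any $\gamma>0$ and sufficiently small constant accuracy.

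(ii) For tomography in trace norm, we obtain bounds that match up to constants in both $N$ and $\epsilon$ (Theorem 2).

(iii) Both separable lower bounds rest on a structural result (Proposition 3). A product vector is informative about most parameters of the state only if its factors nearly belong to a common orthonormal basis. In that case it is not much more informative than a count of outcomes in that basis.

### 1.2 Literature Review and Related Work

Tóth et al. [4] showed that $O(N^2)$ local settings determine a permutation-invariant state of $N$ qubits, and Moroder et al. [5] gave scalable reconstruction algorithms. The closest work to our question is that of Sauvage and Larocca [6]. They construct classical shadows from both kinds of measurement in Table 1, analyze their variances, and report similar sample costs in simulations. We are not aware of earlier matching copy bounds for local measurements on this class, or of a separation between separable and unrestricted measurements for learning it.

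Our local estimator uses the group inversion formula of D'Ariano, Maccone and Paini [7], and for qubits its kernel is theirs. Their many-particle scheme also measures the total spin, which we do not. The $\mathsf{ALL}$ case of Theorem 2 is a blockwise version of the known $\Theta(d^3/\epsilon^2)$ rate for single-copy tomography [9, 10], and is included for comparison. Lower bounds through the trace of the Fisher information go back to Gill and Massar [11]; see also [12]. We pass from Fisher to mutual information as in [13].

Moment matching is a standard route to lower bounds for functionals [14]. It recently gave nearly quadratic bounds for spectral properties of unstructured states [15, 16]. Two works are particularly close to our Lemma 4. Yang [17] combines moment matching with Gaussian smoothing for nonadaptive matrix sketches. Liu [18] combines it with matrix martingale estimates for adaptive single-copy estimation of moments. These results do not restrict entanglement within a copy.

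### Paper Organization

Section 2 fixes the setting and lists the known results we use. Section 3 states the main theorems, and Section 4 states the estimate on product vectors. Proofs are in Section 5, with two auxiliary lemmas proved in the appendices. Section 6 discusses what remains open.

## 2 Preliminaries

### Notation

The local dimension $m\ge2$ is fixed. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $m$ unless indicated. We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_p$ for Schatten norms, and $\|\cdot\|_{L^p}$ for norms of functions and random variables. The spaces of Hermitian and traceless Hermitian operators, $\mathrm{Herm}$ and $\mathrm{Herm}_0$, carry the Hilbert–Schmidt inner product. Integrals over $\mathsf U(m)$ use the Haar probability measure.

For $g\in\mathsf U(m)$ with eigenvalues $z_1,\dots,z_m$, let $\mathrm{gap}(g)=\min_{j\ne j'}|z_j-z_{j'}|$. The eigenangles have a bounded joint density, so

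$$
\mathrm{Haar}\{\mathrm{gap}<\delta\}\lesssim\delta. \tag{1}
$$

### 2.1 Measured Relative Entropies

Let $\mathsf D_{\mathsf M,\alpha}(\rho\|\sigma)$ be the supremum, over measurements, of the order-$\alpha$ Rényi divergence of the outcome distributions. The case $\alpha=1$ is the measured relative entropy. For commuting states it equals the classical divergence in a common eigenbasis. By [3],

$$
\mathsf D_{\mathsf M,\alpha}(\rho\|\sigma)=\sup_{H=H^\dagger}
\begin{cases}
\operatorname{Tr}[H\rho]-\operatorname{Tr}[e^H\sigma]+1,&\alpha=1,\\[2pt]
\frac{\alpha}{\alpha-1}\log\operatorname{Tr}[e^{(\alpha-1)H}\rho]-\log\operatorname{Tr}[e^{\alpha H}\sigma],&\alpha\neq1 .
\end{cases} \tag{2}
$$

Let $\mathcal S^{\mathrm{PI}}_N(b)$ be the set of pairs of positive definite, permutation-invariant states on $(\mathbb C^m)^{\otimes N}$ with $\sigma/b\le\rho\le b\sigma$. This condition says that the Thompson metric is at most $\log b$. Under it, the supremum in (2) is attained with $\|H\|\le\log b$ [1, Lemma 10].

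### 2.2 Schur–Weyl Duality and Fourier Inversion

We use standard representation theory [20]. Let $\mathcal Y$ be the set of Young frames with $N$ boxes and at most $m$ rows. Then

$$
(\mathbb C^m)^{\otimes N}=\bigoplus_{\lambda\in\mathcal Y}\mathcal W_\lambda\otimes\mathcal V_\lambda,\qquad g^{\otimes N}=\bigoplus_\lambda R_\lambda(g)\otimes I .
$$

Write $d_\lambda=\dim\mathcal W_\lambda$ and $\mathrm{ch}_\lambda=\operatorname{Tr}R_\lambda$. We have

$$
|\mathcal Y|\le(N+1)^{m-1},\qquad d_\lambda\le(N+1)^r,\qquad Q:=\sum_\lambda d_\lambda^2=\binom{N+m^2-1}{m^2-1}\asymp N^{2r+m-1}.
$$

Thus $N^{\zeta_{\mathsf{SEP}}}\asymp QN^{2r}$ and $N^{\zeta_{\mathsf{ALL}}}\asymp QN^r$. Each weight space of $\mathcal W_\lambda$ has dimension at most $(N+1)^{r-m+1}$, because a weight fixes $m-1$ row sums among the $r$ free entries of a Gelfand–Tsetlin pattern.

For a state $\rho$, let $\rho_\lambda$ be its compression to $\mathcal W_\lambda\otimes\mathcal V_\lambda$, traced over $\mathcal V_\lambda$. A permutation-invariant state equals $\bigoplus_\lambda\rho_\lambda\otimes I/\dim\mathcal V_\lambda$.

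For $x$ in the Euclidean space $\widetilde{\mathcal X}=\bigoplus_{\lambda\in\mathcal Y}\mathrm{Herm}(\mathcal W_\lambda)$, with norm $|x|$, define

$$
\hat x(g)=\sum_\lambda\sqrt{d_\lambda}\,\operatorname{Tr}[x_\lambda R_\lambda(g)].
$$

Schur orthogonality gives

$$
\langle x,y\rangle=\int\overline{\hat x}\,\hat y\,dg,\qquad x_\lambda=\sqrt{d_\lambda}\int\hat x(g)R_\lambda(g)^\dagger\,dg. \tag{3}
$$

For every $g$, the sum of $|\hat x(g)|^2$ over an orthonormal basis of $\mathrm{Herm}(\mathcal W_\lambda)$ is $d_\lambda^2$.

### 2.3 Measurement Models

A protocol in $\mathsf{ALL}$ has $n$ rounds. In each round it applies a finite POVM to a fresh copy of one of the unknown states and then discards that copy. The choice of state and POVM may depend on earlier outcomes and on internal randomness.

The protocol is in $\mathsf{SEP}$ if every POVM element is a nonnegative combination of projectors onto product vectors $\psi_1\otimes\cdots\otimes\psi_N$. This includes local operations and classical communication among the qudits of a copy. Every QNE is in $\mathsf{ALL}$, and a QNE without entangling gates is in $\mathsf{SEP}$.

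In lower bounds we may refine each POVM to rank one. An outcome is then labelled by a unit vector $\psi$, which is a product vector in the case of $\mathsf{SEP}$.

### 2.4 Relevant Results from Probability Theory

**(P1) Gaussian matrices.** A centered Gaussian element $G$ of $\mathrm{Herm}(\mathbb C^d)$ with covariance at most the identity satisfies $\mathbb P(\|G\|>7\sqrt d)\le2e^{-d}$. This follows from a union bound over a $1/4$-net of the unit sphere.

**(P2) Logarithmic Sobolev inequality [22].** If $\mu$ is a standard Gaussian measure conditioned on a convex body, then $\mathrm{Ent}_\mu f\le\frac12\int|\nabla f|^2/f\,d\mu$ for smooth $f>0$.

**(P3) Martingales [23, 24].** Let $p\ge2$. For a Hilbert-space-valued martingale started at zero, the square function has $L^p$ norm at most $p$ times that of the final value. A Brownian integral $\int f\,dW$ has $L^p$ norm at most $Cp\,\|(\int|f|^2)^{1/2}\|_{L^p}$. If $\gamma_t$ are independent standard Gaussians and $B_t$ are predictable Hermitian $d\times d$ matrices with $\|\sum_tB_t^2\|\le v$ always, then

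$$
\mathbb P\Big(\Big\|\sum_t\gamma_tB_t\Big\|\ge y\Big)\le2d\,e^{-y^2/(2v)}.
$$

**(P4) Sums of random spikes [25, 26].** Let $\kappa\in[0,1]$ and let $\nu$ be a law on $[-\frac12,\frac12]$. Take independently a standard Gaussian $G\in\mathrm{Herm}_0(\mathbb C^d)$, uniform unit vectors $v_i$, and $\omega_i\sim\nu$. Put

$$
S_v=\sqrt d\,\big(|v\rangle\langle v|-I/d\big),\qquad X=d^{-1/2}\Big(G+\sum_{i\le\kappa d}\omega_iS_{v_i}\Big). \tag{4}
$$

There is an absolute constant $C_1\ge7$ such that $\|X\|\le C_1$ except with probability $O(e^{-d})$, again by a net argument. As $d\to\infty$, the empirical spectral law of $X$ converges weakly in probability to the law $\mu_{\kappa,\nu}$ with $R$-transform

$$
\mathcal R(z)=z+\kappa\int\frac{\omega^2z}{1-\omega z}\,d\nu(\omega).
$$

## 3 Copy Complexity with and without Entangling Gates

### 3.1 Measured Relative Entropies

For $\mathsf C\in\{\mathsf{SEP},\mathsf{ALL}\}$, let $n_{\mathsf C}(N,b,\alpha,\epsilon)$ be the least number of copies with which a protocol in $\mathsf C$ estimates $\mathsf D_{\mathsf M,\alpha}$ within $\epsilon$, with probability at least $2/3$, on every pair in $\mathcal S_N^{\mathrm{PI}}(b)$.

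**Theorem 1 (Estimation).** *Fix $m\ge2$, $b>1$, $\alpha>0$ and $\mathsf C\in\{\mathsf{SEP},\mathsf{ALL}\}$.*

*(i) For all $N$ and $\epsilon\in(0,1)$,*
$$n_{\mathsf C}(N,b,\alpha,\epsilon)\lesssim_{m,b,\alpha}N^{\zeta_{\mathsf C}}/\epsilon^2 .$$
*The protocols are nonadaptive. For $\mathsf{SEP}$, all qudits of a copy are measured in the same random basis.*

*(ii) For every $\gamma\in(0,1)$ there is $\epsilon_0=\epsilon_0(m,b,\alpha,\gamma)>0$ such that, for all sufficiently large $N$,*
$$n_{\mathsf C}(N,b,\alpha,\epsilon_0)\ge N^{\zeta_{\mathsf C}-\gamma}.$$
*This holds even if $\rho$ is known and commutes with $\sigma$.*

Part (i) is proved in Section 5.1 by Fourier inversion and substitution into (2). Part (ii) is proved in Section 5.4. There we simulate the protocol by noisy linear queries and show that these cannot separate two random matrix models with matching low moments.

**Remark 1 (Value of the Schur transform).** By Theorem 1,

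$$
\lim_{\epsilon\to0}\ \limsup_{N\to\infty}\ \left|\frac{\log(n_{\mathsf{SEP}}/n_{\mathsf{ALL}})}{\log N}-\frac{m(m-1)}2\right|=0 .
$$

Since the hard pairs commute, part (ii) also applies to the Umegaki, Petz and sandwiched relative entropies.

### 3.2 Tomography

For learning the entire state, the slack $N^\gamma$ can be removed.

**Theorem 2 (Tomography).** *There are $N_1$ and $\epsilon_1>0$, depending only on $m$, such that the following holds for $N\ge N_1$, $\epsilon\le\epsilon_1$ and $\mathsf C\in\{\mathsf{SEP},\mathsf{ALL}\}$. Learning an arbitrary permutation-invariant state within trace norm $\epsilon$, with probability at least $2/3$, by a protocol in $\mathsf C$ has copy complexity $\Theta(N^{\zeta_{\mathsf C}}/\epsilon^2)$.*

The proof is in Sections 5.1 and 5.3. It follows that the common-basis measurements of [4], with a random basis, are optimal among separable ones. Using different bases on different qudits, or classical feedback, gains at most a constant factor.

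## 4 Fourier Transforms of Product Vectors

Both lower bounds perturb one reference state. On the set

$$
\mathcal T=\{\tau=\tau^\dagger:\operatorname{Tr}\tau=m,\ \|\tau-I\|_2<1/4\},
$$

let $u(\tau)=(1-16\|\tau-I\|_2^2)^{-1}$, and let $\pi\propto e^{-u}$ be a probability density, extended by zero. It is smooth and invariant under unitary conjugation. Its derivatives of order $k$ are $O_k(u^{2k}\pi)$, and $u$ has finite moments of all orders under $\pi$. Define

$$
\rho_0=\int(\tau/m)^{\otimes N}\pi(\tau)\,d\tau .
$$

This state is positive definite and commutes with permutations and with every $g^{\otimes N}$. It is therefore scalar on each Schur–Weyl block, and we write $(\rho_0)_\lambda=w_\lambda I/d_\lambda$. These weights satisfy

$$
w_\lambda\lesssim d_\lambda^2/Q\lesssim N^{1-m}. \tag{5}
$$

Indeed, the law of $\tau/m$ is at most a constant times the flat probability measure on states. The latter is the law of the marginal of a uniform pure state on $\mathbb C^m\otimes\mathbb C^m$ [21]. It gives block $\lambda$ the weight $d_\lambda^2/Q$, because $\mathrm{Sym}^N(\mathbb C^m\otimes\mathbb C^m)=\bigoplus_\lambda\mathcal W_\lambda\otimes\mathcal W_\lambda$.

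For a unit vector $\psi$, set

$$
E^\psi=\frac{\rho_0^{1/2}|\psi\rangle\langle\psi|\rho_0^{1/2}}{\langle\psi|\rho_0|\psi\rangle},\qquad
a(\psi)=\big(E^\psi_\lambda/\sqrt{d_\lambda}\big)_{\lambda},\qquad
\phi_\psi(g)=\widehat{a(\psi)}(g)=\frac{\langle\psi|\rho_0g^{\otimes N}|\psi\rangle}{\langle\psi|\rho_0|\psi\rangle}.
$$

Note that $|\phi_\psi|\le1$. Let $\mathbb E_0$ denote expectation over the outcome of a given rank-one POVM applied to $\rho_0$. Completeness of the POVM gives $\mathbb E_0E^\psi=\rho_0$.

For a product of unit vectors $\psi=\psi_1\otimes\cdots\otimes\psi_N$, define the *misalignment*

$$
s(\psi)=\min_{\{e_j\}}\ \sum_{i=1}^N\ \min_{j,\ |z|=1}\|z\psi_i-e_j\|^2,
$$

where the outer minimum is over orthonormal bases of $\mathbb C^m$.

**Proposition 3 (Localization).** *To each product vector $\psi$ one can assign $K(\psi)\ge1$ so that:*

*(i) $|\phi_\psi(g)|\le\exp\big(-\mathrm{gap}(g)^2s(\psi)/24\big)$ for every $g$;*

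*(ii) $\int|\phi_\psi(g)|\,dg\lesssim\big(K(\psi)+s(\psi)\big)^{2r+2}N^{-2r}$;*

*(iii) $\mathbb E_0K^p\lesssim_{m,p}1$ for every $p\ge1$ and every rank-one separable POVM.*

By (i), the transform of a misaligned vector is negligible except near unitaries with a repeated eigenvalue. Part (ii) reflects that the transform of an aligned vector is concentrated in a tube of width about $1/N$ and codimension $2r$.

We now specify the perturbations. With $\lambda_{m+1}=0$, let

$$
\Lambda=\{\lambda\in\mathcal Y:\min_{j\le m}(\lambda_j-\lambda_{j+1})\ge cN\},
$$

and define $\Lambda'\subseteq\Lambda$ in the same way with $2c$ in place of $c$. Only $O((cN+1)N^{m-2})$ frames lie outside $\Lambda'$. By (5), we can fix $c=c(m)>0$ so that $\sum_{\lambda\in\Lambda'}w_\lambda\ge1/2$ for large $N$. Weyl's dimension formula gives $d_\lambda\asymp N^r$ on $\Lambda$.

Let $\mathcal X=\bigoplus_{\lambda\in\Lambda}\mathrm{Herm}_0(\mathcal W_\lambda)$ and $\|x\|_*=\max_\lambda\|x_\lambda\|/\sqrt{d_\lambda}$. For $x\in\mathcal X$ with $\|x\|_*<1$,

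$$
\rho_x=\rho_0\Big(I+\bigoplus_\lambda d_\lambda^{-1/2}x_\lambda\otimes I\Big)
$$

is a permutation-invariant state commuting with $\rho_0$. Its outcome probabilities satisfy

$$
\frac{\langle\psi|\rho_x|\psi\rangle}{\langle\psi|\rho_0|\psi\rangle}=1+\langle a(\psi),x\rangle,\qquad|\langle a(\psi),x\rangle|\le\|x\|_*,\qquad\mathbb E_0\langle a(\psi),x\rangle=0 . \tag{6}
$$

## 5 Proofs

### 5.1 Proof of the Upper Bounds in Theorems 1 and 2

**Separable measurements.** Draw a Haar unitary $U$, measure each qudit in the basis $\{U|j\rangle\}$, and record the vector of counts $\mu\in\mathbb Z^m$. For a diagonal unitary $z$,

$$
\mathbb E[z^\mu\mid U]=\operatorname{Tr}[\rho\,(UzU^\dagger)^{\otimes N}],\qquad\text{where }z^\mu=\prod_jz_j^{\mu_j}.
$$

Expand the Weyl density as a finite sum, $\frac1{m!}\prod_{j<j'}|z_j-z_{j'}|^2=\sum_\eta k_\eta z^\eta$. Let $\Pi^\lambda_\mu$ project onto the weight-$\mu$ subspace of $\mathcal W_\lambda$, and define

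$$
\tilde\rho_\lambda=d_\lambda\sum_\eta k_\eta\,R_\lambda(U)\,\Pi^\lambda_{\mu+\eta}\,R_\lambda(U)^\dagger .
$$

We have $\Pi^\lambda_\mu=\int z^\mu R_\lambda(z)^\dagger dz$, integrating over the diagonal unitaries. Weyl's integration formula and (3) therefore give

$$
\mathbb E\tilde\rho_\lambda=d_\lambda\int\operatorname{Tr}[\rho g^{\otimes N}]R_\lambda(g)^\dagger\,dg=\rho_\lambda .
$$

The bound on weight multiplicities gives $\|\tilde\rho_\lambda\|_2^2\lesssim d_\lambda^2N^{r-m+1}$. Hence the average $\bar\rho_\lambda$ of $n$ independent estimates satisfies

$$
\mathbb E\sum_\lambda\|\bar\rho_\lambda-\rho_\lambda\|_1\lesssim\sum_\lambda\sqrt{d_\lambda^3N^{r-m+1}/n}\lesssim\sqrt{N^{4r+m-1}/n}=\sqrt{N^{\zeta_{\mathsf{SEP}}}/n}.
$$

**Unrestricted measurements.** Measure $\lambda$, and then measure $\mathcal W_\lambda$ in a Haar basis, obtaining $v$. Use the standard unbiased estimator [9]: $\tilde\rho_\lambda=(d_\lambda+1)|v\rangle\langle v|-I$ in the observed block, and zero in the others. Then $\mathbb E\|\tilde\rho_\lambda\|_2^2\le2d_\lambda^2\operatorname{Tr}\rho_\lambda$. By Cauchy–Schwarz, the expected total error is at most $(2\sum_\lambda d_\lambda^3/n)^{1/2}\lesssim(N^{\zeta_{\mathsf{ALL}}}/n)^{1/2}$.

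In either case, replace the estimate by a nearest permutation-invariant state in trace norm. This at most doubles the error, and Markov's inequality gives the upper bound in Theorem 2.

For Theorem 1(i), estimate both states, insert the estimates into (2), and maximize over $\|H\|\le\log b$. For such $H$, the objective is Lipschitz in each state in trace norm, with a constant depending only on $\alpha$ and $b$. At the true pair, the restricted maximum equals $\mathsf D_{\mathsf M,\alpha}(\rho\|\sigma)$. The claim follows. ∎

### 5.2 Proof of Proposition 3

Put $p(A)=\prod_i\langle\psi_i|A|\psi_i\rangle$, $Z=\int p(\tau)\pi(\tau)\,d\tau$ and $k=2r+1$. Then

$$
\phi_\psi(g)=\frac1Z\int p(\tau g)\pi(\tau)\,d\tau,\qquad\text{and we define}\qquad K(\psi)=\frac1Z\int u^{2k}p\,\pi\,d\tau .
$$

**Part (iii).** Draw $\tau\sim\pi$ and measure $(\tau/m)^{\otimes N}$. Then $K$ is the conditional expectation of $u^{2k}$ given the outcome, so (iii) follows from Jensen's inequality.

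**Part (i).** The eigenvalues of $\tau\in\mathcal T$ lie in $[3/4,5/4]$. For unit vectors $v,v'$, comparison of Gram determinants gives

$$
\langle v|\tau|v\rangle\langle v'|\tau|v'\rangle-|\langle v|\tau|v'\rangle|^2\ge\tfrac9{16}\big(1-|\langle v|v'\rangle|^2\big).
$$

Apply this with $v=\psi_i$ and $v'=g\psi_i$, and set $\Sigma(g)=\sum_i(1-|\langle\psi_i|g|\psi_i\rangle|^2)$. Since $9/50\ge1/6$, we obtain

$$
|p(\tau g)|\le\sqrt{p(\tau)\,p(g^\dagger\tau g)}\;e^{-\Sigma(g)/6}.
$$

Cauchy–Schwarz and the invariance of $\pi$ now yield

$$
|\phi_\psi(g)|\le e^{-\Sigma(g)/6}. \tag{7}
$$

If $t_j$ are the squared moduli of the coordinates of $\psi_i$ in an eigenbasis of $g$, then

$$
1-|\langle\psi_i|g|\psi_i\rangle|^2=\sum_{j<j'}t_jt_{j'}|z_j-z_{j'}|^2\ge\tfrac12\,\mathrm{gap}(g)^2\,(1-\max_jt_j).
$$

Up to a phase, the squared distance from $\psi_i$ to the nearest vector of this basis is at most $2(1-\max_jt_j)$. Hence $\Sigma(g)\ge\mathrm{gap}(g)^2s(\psi)/4$, which proves (i).

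**Part (ii).** Write $s=s(\psi)$. Since $|\phi_\psi|\le1$, we may assume $K+s\le c_0N$ for a small constant $c_0=c_0(m)$.

Fix a minimizing basis $\{e_j\}$ and absorb the minimizing phases into the $\psi_i$. Let $I_j=\{i:\|\psi_i-e_j\|\le1/(100m)\}$ and $n_j=|I_j|$. The set $I_0$ of remaining indices has size $O(s)$.

*Step 1: every $n_j$ is large.* Let $N_j=\sum_i|\langle e_j|\psi_i\rangle|^2=n_j+O(s)$, and choose $j'$ with $N_{j'}\ge N/m$. For $H=|e_{j'}\rangle\langle e_{j'}|-|e_j\rangle\langle e_j|$, the directional derivative satisfies $\partial_H\log p\ge\frac45N_{j'}-\frac43N_j$ on $\mathcal T$. Integration by parts gives

$$
\frac1Z\int\pi\,\partial_Hp=-\frac1Z\int p\,\partial_H\pi\lesssim K .
$$

Thus $n_j\ge\frac{3N}{5m}-O(K+s)\ge\frac N{2m}$ if $c_0$ is small.

It follows that if $|\langle e_j|g|e_j\rangle|<3/4$ for some $j$, then $\Sigma(g)\gtrsim N$. By (7), such $g$ contribute $e^{-\Omega(N)}$ to the integral. From now on, assume $|\langle e_j|g|e_j\rangle|\ge3/4$ for all $j$.

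*Step 2: factorization.* Let $v_j$ be the average of the $\psi_i$ over $I_j$, and let $\ell_j(\tau)=\langle v_j|\tau g|v_j\rangle$. On $\mathcal T$ we have $2/5\le|\ell_j|\le5/4$. For $i\in I_j$, put $\delta_i=\psi_i-v_j$. Then $\langle\psi_i|\tau g|\psi_i\rangle=\ell_j\,(1+x_i+y_i)$, where

$$
x_i=\frac{\langle\delta_i|\tau g|v_j\rangle+\langle v_j|\tau g|\delta_i\rangle}{\ell_j},\qquad y_i=\frac{\langle\delta_i|\tau g|\delta_i\rangle}{\ell_j},\qquad|x_i+y_i|\le\tfrac12 .
$$

The functions $x_i$ and $y_i$, and their derivatives up to order $k$, are $O(\|\delta_i\|)$ and $O(\|\delta_i\|^2)$ respectively. Because $v_j$ is an average, $\sum_{i\in I_j}x_i=0$ and $\sum_{i\notin I_0}\|\delta_i\|^2\le s$. Consequently

$$
F:=\sum_{i\notin I_0}\log(1+x_i+y_i)=\sum_{i\notin I_0}\big[\log(1+x_i+y_i)-x_i\big]
$$

has derivatives $O(s)$ up to order $k$. We can now write

$$
p(\tau g)\pi(\tau)=B(\tau)\prod_j\ell_j^{n_j},\qquad B=\pi\,e^F\prod_{i\in I_0}\langle\psi_i|\tau g|\psi_i\rangle ,
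$$

where $B$ is smooth and compactly supported.

Extend $\partial_H$ complex-linearly to all traceless matrices $H$. For $\|H\|\le2$, Leibniz's rule gives

$$
|\partial_H^kB|\prod_j|\ell_j|^{n_j}\lesssim(1+s)^k\,u^{2k}\,\pi\,\sqrt{p(\tau)\,p(g^\dagger\tau g)}. \tag{8}
$$

Here each derivative falling on $e^F$ costs $O(1+s)$. Each derivative falling on the last product selects one of $O(s)$ factors and replaces it by $O(1)$. Finally, the $i$th factor of $p(\tau g)$ is bounded by $(\langle\psi_i|\tau|\psi_i\rangle\langle\psi_i|g^\dagger\tau g|\psi_i\rangle)^{1/2}$, and this bound is at least $3/4$, so it also absorbs the replaced factors.

*Step 3: integration by parts.* The $v_j$ are close to an orthonormal basis, so their dual basis $\{v^j\}$ satisfies $\|v^j\|\le2$. Let $\Delta_j(g)=\operatorname{dist}(gv_j,\mathbb Cv^j)$. Choose a unit vector $y\perp v^j$ with $\langle y|g|v_j\rangle=\Delta_j$, and take $H=|v^j\rangle\langle y|$.

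This $H$ is traceless, $\partial_H\ell_j=\Delta_j$, and $\partial_H\ell_{j'}=0$ for $j'\ne j$. Therefore

$$
\partial_H^k\Big(\ell_j^k\prod_{j'}\ell_{j'}^{n_{j'}}\Big)=(n_j+1)\cdots(n_j+k)\,\Delta_j^k\prod_{j'}\ell_{j'}^{n_{j'}} .
$$

Multiply by $B$ and integrate by parts $k$ times. By (8), Cauchy–Schwarz, and the invariance of $u$ and $\pi$, we get $(n_j\Delta_j)^k|\phi_\psi(g)|\lesssim(1+s)^kK$. With $\Delta=\max_j\Delta_j$, this gives

$$
|\phi_\psi(g)|\lesssim K(1+s)^k\big(1+N\Delta(g)\big)^{-k}. \tag{9}
$$

If $\Delta(g)\le t$, the flag generated by $gv_1,\dots,gv_m$ lies within $O(t)$ of the fixed flag generated by $v^1,\dots,v^m$. For Haar $g$, the former is uniform on the flag manifold, which has real dimension $2r$. Hence $\mathrm{Haar}\{\Delta\le t\}\lesssim t^{2r}$. Since $k>2r$, integrating (9) proves (ii). ∎

### 5.3 Proof of the Lower Bound in Theorem 2

Let $\mathcal X_1\subseteq\mathcal X$ consist of the blocks with $w_\lambda\ge1/(4|\mathcal Y|)$. These blocks have total weight at least $1/4$. By (5), $\dim\mathcal X_1\asymp Q$, and $w_\lambda\asymp d_\lambda^2/Q$ on them.

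We first find a subspace $\mathcal X'\subseteq\mathcal X_1$ of dimension $D\asymp Q$ whose projector $P$ satisfies

$$
\mathbb E_0|Pa(\psi)|^2\lesssim QN^{-\zeta_{\mathsf C}} \tag{10}
$$

for every allowed POVM. For $\mathsf{ALL}$, take $\mathcal X'=\mathcal X_1$. Then $|Pa|^2\le\sum_{\lambda\in\Lambda}\|E_\lambda^\psi\|_2^2/d_\lambda\lesssim N^{-r}$.

For $\mathsf{SEP}$, define an operator $0\le J\le I$ on $\widetilde{\mathcal X}$ by $\langle x,Jx\rangle=\int_{\mathrm{gap}<\delta}|\hat x|^2$. By (1), $\operatorname{Tr}J\lesssim\delta Q$. The span $\mathcal L$ of its eigenvectors with eigenvalue above $1/2$ therefore has dimension $O(\delta Q)$. For a small constant $\delta$, the space $\mathcal X'=\mathcal X_1\cap\mathcal L^\perp$ has dimension $\asymp Q$. Proposition 3(i) and (ii) give

$$
|Pa|^2\le2\langle a,(I-J)a\rangle=2\int_{\mathrm{gap}\ge\delta}|\phi_\psi|^2\lesssim e^{-\delta^2s/24}(K+s)^{2r+2}N^{-2r}\lesssim K^{2r+2}N^{-2r}.
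$$

Now (10) follows from Proposition 3(iii).

Let $G$ be standard Gaussian on $\mathcal X'$, conditioned on the convex set $\{\|G\|_*\le7\}$. By (P1), this set has probability at least $1/2$ for large $N$. Run the protocol on $\rho_{\theta G}$, where $\theta\le1/14$. Fix its internal randomness so that the average success probability remains at least $2/3$.

By (6), the trace of the Fisher information about $G$ in one round, conditionally on the past, is at most $2\theta^2\mathbb E_0|Pa|^2$. These contributions add, since the scores of successive rounds are martingale differences. Apply (P2) to the probability of each transcript, viewed as a function of $G$, and sum over transcripts. This bounds the mutual information:

$$
I(G;\text{transcript})\lesssim n\theta^2QN^{-\zeta_{\mathsf C}}. \tag{11}
$$

For $G,G'$ in the conditioning set, we have $\|G_\lambda-G'_\lambda\|\le14\sqrt{d_\lambda}$, and so

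$$
\|\rho_{\theta G}-\rho_{\theta G'}\|_1=\theta\sum_\lambda\frac{w_\lambda}{d_\lambda^{3/2}}\|G_\lambda-G'_\lambda\|_1\ge\frac\theta{14}\sum_\lambda\frac{w_\lambda}{d_\lambda^2}\|G_\lambda-G'_\lambda\|_2^2\gtrsim\frac{\theta\,|G-G'|^2}{D}.
$$

Take $\theta=C\epsilon$ with $C=C(m)$ large, which is allowed when $\epsilon\le\epsilon_1=1/(14C)$. The values of $G$ for which a given output is successful then lie in a ball of radius $\sqrt D/10$. A centered ball has the largest Gaussian measure among balls of a given radius, so the chi-squared Chernoff bound shows that this ball has prior probability at most $2e^{-D}$.

Success thus has probability at least $2/3$ under the joint law of $G$ and the transcript, and at most $2e^{-D}$ under the product of their marginals. Data processing gives $I\ge\frac23(D-\log2)-\log2\gtrsim Q$. Together with (11), this yields $n\gtrsim N^{\zeta_{\mathsf C}}/\epsilon^2$. ∎

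### 5.4 Proof of Theorem 1(ii)

We use two lemmas, proved in the appendices. For a nonnegative quadratic form $\mathsf q(z)=\sum_i\operatorname{Tr}[B_iz]^2$ on $\mathrm{Herm}_0(\mathbb C^d)$, with $B_i\in\mathrm{Herm}_0(\mathbb C^d)$, define

$$
\mathsf V(\mathsf q)=\sum_iB_i^2 .
$$

This matrix depends only on $\mathsf q$, and is additive and monotone in $\mathsf q$.

**Lemma 4 (One spike under adaptive queries).** *Fix $A,\beta>0$ and an integer $k\ge1$. Let $\mathcal X$ be a Euclidean space containing $\mathrm{Herm}_0(\mathbb C^d)$. A deterministic rule adaptively chooses $a_1,\dots,a_M\in\mathcal X$, where $M\le d^A$, and receives*

$$
y_t=\langle a_t,G+\omega S_v\rangle+\xi_t .
$$

*Here $G$ is standard Gaussian on $\mathcal X$, the $\xi_t$ are standard Gaussians, $v$ is a uniform unit vector, and all are independent. Suppose that, on every transcript, the form*

$$
\mathsf q(z)=\min_{z'\in\mathcal X}\Big\{|z-z'|^2+\sum_t\langle a_t,z'\rangle^2\Big\},\qquad z\in\mathrm{Herm}_0(\mathbb C^d), \tag{12}
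$$

*satisfies $\|\mathsf V(\mathsf q)\|\le d^{1-\beta}$. Let $\nu_0,\nu_1$ be laws on $[-\frac12,\frac12]$ with the same first $k$ moments. Then, for $d\ge d_0(A,\beta,k)$, the transcript laws for an independent $\omega\sim\nu_0$ and for an independent $\omega\sim\nu_1$ are within total variation $d^{-k\beta/5}$.*

**Lemma 5 (Separation).** *Let $f$ be analytic on $\{|t|<2C_1\}$, real on the real axis, and not a polynomial. For every $k$ there are $\kappa\in(0,1)$ and laws $\nu_0,\nu_1$ on $[-\frac12,\frac12]$, with the same first $k$ moments, such that $\int f\,d\mu_{\kappa,\nu_0}\ne\int f\,d\mu_{\kappa,\nu_1}$.*

Write $\zeta=\zeta_{\mathsf C}$, and consider a protocol with $n=\lfloor N^{\zeta-\gamma}\rfloor$ rounds. Set

$$
M=3n,\qquad L=\lceil\log N\rceil,\qquad\theta=\min\{\tfrac12,\,1-\tfrac1b\}/C_1 .
$$

The input will be $(\rho_0,\rho_{\theta x})$ with $x\in\mathcal X$. This pair lies in $\mathcal S_N^{\mathrm{PI}}(b)$ whenever $\|x\|_*\le C_1$.

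**Step 1: simulation by linear queries.** Suppose a query $a\in\mathcal X$ returns $\langle a,x\rangle$ plus fresh standard Gaussian noise. Rounds that measure $\rho_0$ need no queries. A round that measures $\rho_{\theta x}$ is simulated by repeating the following until acceptance:

1. Propose an outcome $\psi$ from the law of the current POVM under $\rho_0$.
2. Query the projection of $L\theta a(\psi)$ onto $\mathcal X$, obtaining $y$.
3. Accept $\psi$ with probability $(1+y/L)/2$, clipped to $[0,1]$.

If $\|x\|_*\le C_1$, the acceptance probability given $\psi$ is $\frac12(1+\langle a(\psi),\theta x\rangle)+O(e^{-L^2/8})$. By (6), the accepted outcome has the correct law up to $O(e^{-L^2/8})$ in total variation, and each attempt succeeds with probability $\frac12+o(1)$. Hence $M$ queries simulate the whole protocol up to total variation $o(1)$, uniformly in such $x$. Unused queries are set to zero.

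**Step 2: the queries satisfy the hypothesis of Lemma 4.** Let $\mathsf q_\lambda$ be the form (12) for the subspace $\mathrm{Herm}_0(\mathcal W_\lambda)\subseteq\mathcal X$. We claim that there is $\beta=\beta(m,\gamma)>0$ such that, with probability $1-o(1)$ uniformly in $x$,

$$
\|\mathsf V(\mathsf q_\lambda)\|\le d_\lambda^{1-\beta}\qquad\text{for all }\lambda\in\Lambda'. \tag{13}
$$

We choose $z'$ in (12) by applying a Fourier multiplier $\chi$ to $z$. For $\mathsf{ALL}$, let $\chi=1$. For $\mathsf{SEP}$, let

$$
h=\lceil N^{\gamma/(8m^2)}\rceil,\qquad\mathrm{dis}(g)=4^{-r}\prod_{j<j'}|z_j-z_{j'}|^2,\qquad\chi=\big(1-(1-\mathrm{dis})^h\big)^L .
$$

Then $0\le\chi\le1$. Since $(\mathrm{gap}/2)^{2r}\le\mathrm{dis}\le\mathrm{gap}^2$, (1) gives

$$
\chi\le(h\,\mathrm{gap}^2)^L,\qquad\int(1-\chi)\le L\int e^{-h\,\mathrm{dis}}\lesssim Lh^{-1/(2r)}. \tag{14}
$$

The function $\chi$ is a symmetric Laurent polynomial in the eigenvalues, invariant under global phases and under $g\mapsto g^{-1}$. Thus $\chi=\sum_\eta c_\eta\mathrm{ch}_\eta$ with real $c_\eta$, where the highest weights $\eta$ have entries of size at most $(m-1)hL$ that sum to zero. By Cauchy–Schwarz and $\sum_\eta c_\eta^2\le1$,

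$$
\Gamma:=\sum_\eta|c_\eta|d_\eta\qquad\text{satisfies}\qquad\Gamma^2\lesssim(hL)^{m^2}.
$$

Fix $\lambda\in\Lambda'$ and $z\in\mathrm{Herm}_0(\mathcal W_\lambda)$. Then $\chi\hat z=\widehat{z'}$ for some $z'\in\mathcal X$, for the following reasons. Every constituent of $R_\lambda\otimes R_\eta$ has highest weight within $O(hL)=o(N)$ of $\lambda$, and hence in $\Lambda$. The blocks of $z'$ are Hermitian because $\chi$ is real and invariant under inversion. They are traceless because the conjugation average of $\chi\hat z$ vanishes.

Inserting this $z'$ into (12) and using (3), we find

$$
\mathsf q_\lambda(z)\le\int(1-\chi)^2|\hat z|^2+L^2\sum_t\operatorname{Tr}[A(\psi^{(t)})z]^2,\qquad A(\psi)=\sqrt{d_\lambda}\int\chi\,\phi_\psi\,R_\lambda^\dagger\,dg,
$$

where $\psi^{(t)}$ is the $t$th proposal. The matrix $A(\psi)$ is Hermitian, and $\|A(\psi)\|_2\le\|\chi\phi_\psi\|_{L^2}\le1$.

The first form on the right is invariant under conjugation by $R_\lambda$ and has trace at most $d_\lambda^2\int(1-\chi)$. By Schur's lemma, its image under $\mathsf V$ is a scalar. In the second form, passing to traceless parts increases the norm of the sum of squares by at most a factor of four. Therefore

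$$
\|\mathsf V(\mathsf q_\lambda)\|\le d_\lambda\int(1-\chi)+4L^2\Big\|\sum_tA(\psi^{(t)})^2\Big\|. \tag{15}
$$

For $\mathsf{ALL}$, call every proposal *regular*. For $\mathsf{SEP}$, call $\psi$ regular if $s(\psi)\le h^2$ and $K(\psi)\le h^2$. Each proposal is drawn from an outcome law under $\rho_0$. By Proposition 3(iii), with probability $1-o(1)$ none has $K>h^2$. If $s>h^2$, then Proposition 3(i) and (14) give

$$
\|A(\psi)\|\le\sup_{t\ge0}(ht)^Le^{-th^2/24}\le(24L/h)^L,
$$

which decays faster than every power of $N$. Thus only regular proposals matter in (15).

We next show that, for large $N$ and every allowed POVM,

$$
\mathbb E_0\big[A(\psi)^2\,\mathbf 1_{\rm regular}\big]\le d_\lambda N^{-\zeta+\gamma/2}\,I. \tag{16}
$$

For $\mathsf{ALL}$, we have $A^2=(E_\lambda^\psi)^2/d_\lambda\le E_\lambda^\psi/d_\lambda$. Its mean is at most $w_\lambda I/d_\lambda^2\lesssim I/Q$, which implies (16).

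For $\mathsf{SEP}$, write $A=A_+-A_-$ according to the signs of the $c_\eta$. The function

$$
\mathrm{ch}_\eta(g)\,\phi_\psi(g)=\operatorname{Tr}\big[(E^\psi\otimes I)(g^{\otimes N}\otimes R_\eta(g))\big]
$$

has positive semidefinite Fourier coefficients. Hence

$$
0\le A_\pm\le\sqrt{d_\lambda}\,\Gamma\,\|\phi_\psi\|_{L^1}\,I .
$$

Moreover, $\mathbb E_0\phi_\psi=\sum_{\lambda'}(w_{\lambda'}/d_{\lambda'})\mathrm{ch}_{\lambda'}$. The matrix $d_\lambda\int\mathrm{ch}_\eta\mathrm{ch}_{\lambda'}R_\lambda^\dagger$ equals $k_{\lambda'}I$, where $k_{\lambda'}$ is the multiplicity of $R_{\lambda'}$ in $R_\lambda\otimes\overline{R_\eta}$. Since $\sum_{\lambda'}k_{\lambda'}d_{\lambda'}\le d_\lambda d_\eta$, (5) gives

$$
\mathbb E_0[A_++A_-]\lesssim\Gamma\sqrt{d_\lambda}\,I/Q .
$$

Now use $A^2\le2A_+^2+2A_-^2$ and Proposition 3(ii). The left side of (16) is at most a constant times

$$
\Gamma^2h^{4r+4}N^{-2r}\frac{d_\lambda}{Q}\,I\lesssim L^{m^2}h^{3m^2}d_\lambda N^{-\zeta}\,I .
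$$

As $h^{3m^2}\lesssim N^{3\gamma/8}$, this proves (16).

Finally, let $X_t=A(\psi^{(t)})^2\mathbf 1_{\rm regular}$, so that $0\le X_t\le I$. Following [27], apply the Golden–Thompson inequality and $e^{X_t}\le I+2X_t$ conditionally at each step. By (16),

$$
\mathbb E\operatorname{Tr}\exp\sum_tX_t\le d_\lambda\exp\big(6d_\lambda N^{-\gamma/2}\big).
$$

Since $d_\lambda N^{-\gamma/2}\gtrsim\sqrt N$, with probability $1-o(1)$ we have $\|\sum_tX_t\|\le7d_\lambda N^{-\gamma/2}$ for all $\lambda\in\Lambda'$ simultaneously. Combining this with (14), (15) and $d_\lambda\asymp N^r$ proves (13).

Modify the simulator so that it stops just before any query that would violate (13). The forms $\mathsf q_\lambda$ only increase as queries are added, so this changes the output with probability $o(1)$. Condition (13) now holds on every transcript.

**Step 3: two indistinguishable priors.** Choose $k$ with $k\beta/5>m^2$. Let

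$$
f(t)=-\log(1+\theta t)\quad\text{if }\alpha=1,\qquad f(t)=(1+\theta t)^{1-\alpha}\quad\text{otherwise}.
$$

This function satisfies the hypotheses of Lemma 5, which supplies $\kappa,\nu_0,\nu_1$.

Under hypothesis $i\in\{0,1\}$, let $x=G+S$. Here $G$ is standard Gaussian on $\mathcal X$. For $\lambda\in\Lambda'$, the block $S_\lambda$ is a sum of $\lfloor\kappa d_\lambda\rfloor$ independent spikes $\omega S_v$ with $\omega\sim\nu_i$, as in (4). The other blocks of $S$ vanish. By (P4), $\|x\|_*\le C_1$ with probability $1-o(1)$.

There are at most $Q$ spikes. Change their laws from $\nu_0$ to $\nu_1$ one at a time. At each change, condition on the other spikes and on the simulator's internal randomness. The other spikes then contribute known shifts to the answers, so Lemma 4 applies. The simulator's output laws under the two hypotheses therefore differ in total variation by at most

$$
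Q\max_{\lambda\in\Lambda'}d_\lambda^{-k\beta/5}=o(1). \tag{17}
$$

**Step 4: the entropies differ.** On the event $\|x\|_*\le C_1$, put

$$
\Psi(x)=\sum_\lambda\frac{w_\lambda}{d_\lambda}\operatorname{Tr}f\big(x_\lambda/\sqrt{d_\lambda}\big).
$$

Since the two states commute, $\mathsf D_{\mathsf M,\alpha}(\rho_0\|\rho_{\theta x})$ equals $\Psi(x)$ for $\alpha=1$, and $(\alpha-1)^{-1}\log\Psi(x)$ otherwise. In the latter case, $\Psi$ lies in a fixed compact subset of $(0,\infty)$.

The normalized traces in this sum are bounded, and $\min_{\lambda\in\Lambda}d_\lambda\to\infty$. By (P4), under hypothesis $i$ there is a deterministic $\Psi_{i,N}$ such that $\Psi(x)-\Psi_{i,N}\to0$ in probability. These values satisfy

$$
|\Psi_{0,N}-\Psi_{1,N}|=\Big(\sum_{\lambda\in\Lambda'}w_\lambda\Big)\Big|\int f\,d\mu_{\kappa,\nu_0}-\int f\,d\mu_{\kappa,\nu_1}\Big|,
$$

which is bounded away from zero.

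The target entropy therefore concentrates at two values at least $3\epsilon_0$ apart, for some $\epsilon_0>0$ independent of $N$. A protocol with accuracy $\epsilon_0$ and success probability $2/3$ would make the simulator's output laws differ by at least $1/3-o(1)$. This contradicts (17). ∎

## 6 Concluding Remarks

Measured relative entropies of permutation-invariant states with bounded Thompson metric can be estimated from polynomially many copies using one layer of identical single-qudit rotations. Entangling gates within a copy lower the optimal exponent by exactly $m(m-1)/2$, and the Schur transform followed by a random basis attains the full gain. The same exponents govern tomography, where our bounds are tight up to constants.

Theorem 1 determines the exponent of $N$, but not the subpolynomial factors or the optimal dependence on $\epsilon$ and $b$. Our lower bounds also do not cover protocols with quantum memory between copies. A further question is how the exponent interpolates between the rows of Table 1 when measurements may entangle groups of $N^a$ qudits, for $0<a<1$.

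## Appendix A: Proof of Lemma 4

Constants in this appendix may depend on $A$. Let $P_\omega$ be the transcript law for fixed $\omega$, averaged over $v$. All $L^p$ norms are taken under $\omega=0$.

**The likelihood ratio.** The answers are noiseless inner products of $(G+\omega S_v,\xi)\in\mathcal X\oplus\mathbb R^M$ with the linearly independent vectors $(a_t,e_t)$. Orthonormalize these vectors in order, and let $B_t$ be the component of the $t$th resulting vector in $\mathrm{Herm}_0(\mathbb C^d)$.

The corresponding answers $\gamma_t$ are an invertible recoding of the transcript. Each $B_t$ is determined by $\gamma_1,\dots,\gamma_{t-1}$. Given these and $v$, the answer $\gamma_t$ is Gaussian with mean $\omega\operatorname{Tr}[B_tS_v]$ and variance one.

The orthogonal complement of the vectors $(a_t,e_t)$ is $\{(z',-(\langle a_t,z'\rangle)_t):z'\in\mathcal X\}$. The form (12) is the squared distance from $(z,0)$ to this space, so $\mathsf q(z)=\sum_t\operatorname{Tr}[B_tz]^2$. The hypothesis and Bessel's inequality then give, for every complex matrix $X$,

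$$
\Big\|\sum_tB_t^2\Big\|\le d^{1-\beta},\qquad\sum_t|\operatorname{Tr}[B_tX]|^2\le\|X\|_2^2 . \tag{18}
$$

Introduce further independent standard Gaussians $\gamma'_t$, and set $Z=\sum_t(\gamma_t+i\gamma_t')B_t$. This matrix is traceless. Averaging over $\gamma'$ produces the quadratic term of the Gaussian likelihood ratio, so

$$
\frac{dP_\omega}{dP_0}=\mathbb E_v\mathbb E_{\gamma'}e^{\omega\operatorname{Tr}[ZS_v]}=\sum_{j\ge0}\omega^jL_j,\qquad L_j=\frac{d^{j/2}}{j!}\,\mathbb E_{\gamma'}\mathbb E_v\langle v|Z|v\rangle^j .
$$

**A bound for all coefficients.** If the entire vector $G+\omega S_v$ were observed, the $j$th Taylor coefficient of the likelihood ratio would have squared $L^2$ norm

$$
\frac{\mathbb E\langle S_v,S_{v'}\rangle^j}{j!}=\frac{\mathbb E\big(d|\langle v|v'\rangle|^2-1\big)^j}{j!}\le2,
$$

where $v'$ is an independent copy of $v$. This is the usual Hermite expansion [19], combined with $\mathbb E(d|\langle v|v'\rangle|^2)^j\le j!$. The transcript likelihood ratio is a conditional expectation of this one. Hence

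$$
\|L_j\|_{L^1}\le\sqrt2\qquad\text{for all }j. \tag{19}
$$

**A sharper bound for $2\le j\le\log^2d$.** Put $T_l=d^{-l/2}\operatorname{Tr}Z^l$, so that $T_1=0$. The moment formula for a uniform unit vector is

$$
\mathbb E_v\langle v|Z|v\rangle^j=\frac1{d(d+1)\cdots(d+j-1)}\sum_{\varpi\in\mathsf S_j}\ \prod_{\text{cycles }c\text{ of }\varpi}\operatorname{Tr}Z^{|c|}.
$$

With Hölder's inequality, it gives

$$
\|L_j\|_{L^1}\le\max_{\substack{l_1+l_2+\dots=j\\ l_i\ge2}}\ \prod_i\|T_{l_i}\|_{L^j}. \tag{20}
$$

Fix $2\le l\le j$. Realize $\gamma_t+i\gamma_t'$ as the unit-time increments of a complex Brownian motion $W$, and let $Z(\tau)=\int_0^\tau B_{\lceil u\rceil}\,dW_u$. Since $(dW)^2=0$, Itô's formula shows that $Z(\tau)^{l-1}$ is a martingale and that

$$
\operatorname{Tr}Z^l=l\int_0^M\operatorname{Tr}\big[Z(u)^{l-1}B_{\lceil u\rceil}\big]\,dW_u .
$$

For $u\in[0,1]$, put $V_0^u=0$ and $V_t^u=Z(t-1+u)^{l-1}$ for $t\ge1$. By (P3) and Minkowski's inequality,

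$$
\|\operatorname{Tr}Z^l\|_{L^j}\le Cjl\,\sup_u\Big\|\Big(\sum_t|\operatorname{Tr}[V_t^uB_t]|^2\Big)^{1/2}\Big\|_{L^j}. \tag{21}
$$

The matrix $V_t^u$ changes with $t$, so (18) does not apply directly. We use the dyadic decomposition of Rademacher and Menshov. Each set $\{1,\dots,t\}$ is a disjoint union of dyadic intervals, at most one of each length. For a dyadic interval $I\subseteq\{1,\dots,M\}$, let $\Delta_I$ be the increment of $V^u$ over $I$. The triangle inequality over lengths, followed by (18) for each $\Delta_I$, gives the pathwise bound

$$
\Big(\sum_t|\operatorname{Tr}[V_t^uB_t]|^2\Big)^{1/2}\le\sum_{0\le h\le\log_2M}\Big(\sum_{|I|=2^h}\|\Delta_I\|_2^2\Big)^{1/2}.
$$

Each term on the right is a martingale square function. By (P3), its $L^j$ norm is at most

$$
j\,\big\|\,\|Z^{l-1}\|_2\big\|_{L^j}\le j\sqrt d\,\big\|\,\|Z\|\,\big\|_{L^{j(l-1)}}^{\,l-1}.
$$

Apply the tail bound in (P3) to $\sum_t\gamma_tB_t$ and to $\sum_t\gamma'_tB_t$, using (18). It gives $\big\|\,\|Z\|\,\big\|_{L^p}\le Cd^{(1-\beta)/2}\log^2d$ for $p\le\log^4d$. Substituting into (21), we obtain for large $d$

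$$
\|T_l\|_{L^j}\le Cj^3\log d\,\big(Cd^{-\beta/2}\log^2d\big)^{l-1}\le d^{-l\beta/5},
$$

where the last step uses $l-1\ge l/2$. By (20), $\|L_j\|_{L^1}\le d^{-j\beta/5}$ for $2\le j\le\log^2d$.

**Conclusion.** The terms with $j\le k$ cancel when we average over $\nu_0$ and $\nu_1$ and subtract. Using (19) for $j>\log^2d$, the total variation distance is at most

$$
\sum_{j>k}2^{-j}\|L_j\|_{L^1}\le\tfrac12\,d^{-k\beta/5}+O\big(2^{-\log^2d}\big)\le d^{-k\beta/5}
$$

for large $d$. ∎

## Appendix B: Proof of Lemma 5

By (P4), $\mu_{\kappa,\nu}$ is supported in $[-C_1,C_1]$. The function $z^{-1}+\mathcal R(z)$ is the inverse of its Cauchy transform. By Lagrange inversion, its $j$th moment is the residue at zero of $(z^{-1}+\mathcal R(z))^{j+1}/(j+1)$.

Let $F$ be the primitive of $f$ with $F(0)=0$. Since $\mathcal R$ is analytic for $|z|<2$ and $|z^{-1}+\mathcal R(z)|\le3$ on the unit circle, we may sum the Taylor series of $f$ to obtain

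$$
\int f\,d\mu_{\kappa,\nu}=\frac1{2\pi i}\oint_{|z|=1}F\big(z^{-1}+\mathcal R(z)\big)\,dz .
$$

At $\kappa=0$ this does not depend on $\nu$. Its derivative in $\kappa$ at zero is $\int\Xi\,d\nu$, where

$$
\Xi(\omega)=\sum_{j\ge2}f_j\,\omega^j,\qquad f_j=\frac1{2\pi}\int_0^{2\pi}f(2\cos t)\cos(jt)\,dt .
$$

If only finitely many $f_j$ were nonzero, then $f$ would be a polynomial on $[-2,2]$, and hence everywhere by analyticity. So $\Xi$ is not a polynomial.

There is therefore a finite signed measure on $[-\frac12,\frac12]$ that annihilates $1,\omega,\dots,\omega^k$ but not $\Xi$. Its positive and negative parts have equal mass. Normalize them to probability laws $\nu_0$ and $\nu_1$, which then share their first $k$ moments. The two functions $\kappa\mapsto\int f\,d\mu_{\kappa,\nu_i}$ agree at zero and have different derivatives there, so they differ for all sufficiently small $\kappa>0$. ∎
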